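# Nearly linear sample complexity for data-driven semidefinite programs, regardless of conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex programs whose decision enters an $\ell\times\ell$ positive definite matrix and whose constraints, or least squares residuals, are sampled. The available distribution-free certificates require either about $\ell^2$ samples or a bound on the conditioning of the problem. We prove that neither is needed once a relative spectral error $\gamma$ is tolerated. With $\tilde O(\ell/(\gamma^2\varepsilon))$ independent samples one can find a decision that is $\gamma$-close to satisfying a new constraint with probability $1-\varepsilon$. The bound holds for arbitrary convex constraints, does not involve the number of variables, the scale of the data or any condition number, and is optimal up to logarithms. It follows that Lyapunov matrices, stabilizing feedback gains and semidefinite least squares fits can be learned from a number of samples nearly linear in the matrix size. The decision is an average of solutions of random subprograms, whereas the usual solution may need order $\ell^2$ samples. Our results concern the amount of data: we do not obtain a polynomial running time.

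## I. Introduction

Semidefinite (SD) constraints arise whenever data are used to determine a Hessian, a stiffness matrix, a covariance or a Lyapunov function. Fabiani and Simonetto [1] recently asked when such constraints can be left out of a least squares (LS) problem in exchange for a small error on the eigenvalues. Their certificate is distribution-free, but it depends on a bound on the data, on the regularization weight and on the size of the constraint matrices. In this letter we determine how much a spectral tolerance is worth when no such quantity is under control.

We consider data-driven programs of the form

$$
\min_{x\in\mathcal X}\ J(x)\quad\text{s.t.}\quad x\in\mathcal C(z^{(i)}),\quad i\in[N]:=\{1,\dots,N\},\tag{1}
$$

where the samples $z^{(i)}$ follow an unknown distribution $\mathbb P$. The set $\mathcal X\subseteq\mathbb R^n$, the cost $J$ and the sets $\mathcal C(z)\subseteq\mathcal X$ are convex. An affine map $F:\mathbb R^n\to\mathbb S^\ell$ satisfies $F(x)\succ0$ on $\mathcal X$. For instance, $\mathcal X$ may confine the spectrum $\Lambda(F(x))$ to $[m,L]$ with $m>0$. A constraint $F(x)\succcurlyeq0$ is covered by using $F+\tau I$ for an arbitrarily small $\tau>0$, since our bounds do not depend on $\tau$.

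We call $x,x'\in\mathcal X$ *$\gamma$-close* if

$$
e^{-\gamma}F(x)\preccurlyeq F(x')\preccurlyeq e^{\gamma}F(x).\tag{2}
$$

Each eigenvalue, however small, is then matched within a factor $e^{\gamma}$. Let $\mathcal C^\gamma(z)$ be the set of $x\in\mathcal X$ that are $\gamma$-close to a point of $\mathcal C(z)$. This set is convex, since (2) is jointly convex in $(x,x')$. The quantity to be certified is

$$
V_\gamma(x):=\mathbb P\{z:\ x\notin\mathcal C^\gamma(z)\}.
$$

The scenario approach [2], [3] gives $V_0\le\varepsilon$ with confidence $1-\delta$ from $O((n+\ln(1/\delta))/\varepsilon)$ samples. For a matrix variable, $n=\ell(\ell+1)/2$, and this quadratic count appears in data-driven stability analysis from [4] to the recent [5]. Sequential and margin-based methods [6], [7] replace the dimension by the ratio between the size of the domain and the margin. Under (2), that ratio grows with $L/m$. Even a bound of order $\ell\ln(L/m)$, as suggested by log-determinant updates [8], is quadratic in $\ell$ in simple cases (see Example 2). The guarantees for SD least squares in [9] need conditions on the design. Spectral sparsification [10], [11] does give the count $\ell/\gamma^2$ without any conditioning, but it selects terms from a known sum and says nothing about unseen constraints.

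The contributions of this letter are the following.

1. We prove that $\tilde O(\ell/(\gamma^2\varepsilon))$ samples suffice for $V_\gamma\le\varepsilon$ in every program (1), with no loss in cost (Theorem 1). Here $\tilde O$ hides logarithms of $\ell$, $1/\gamma$, $1/\varepsilon$ and $1/\delta$ only.
2. We obtain the same dependence on $\ell$ for LS and every other convex loss, with no assumption on the noise (Theorem 2).
3. We show that the bound of Theorem 1 is optimal up to logarithms for $\ell^{-1/2}\le\gamma\le1/4$, and that the minimizer of (1) does not attain it (Theorem 3).

The proof uses several known ideas: the stability of bagging [12], the normalization of Tyler [13] and Forster [14], the entropy bound for quantum random access codes [15], matrix concentration [16], and sample compression [2], [17]. The new ingredient is a way of holding samples out of an average of matrices while keeping its determinant under control.

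## II. Examples of data-driven SD programs

We first show what the tolerance (2) means in some applications.

**Example 1 (Spectral constraints at sampled points).** Let $J$ be an LS cost, and suppose that $\Lambda(\Psi(s)^\top F(x)\Psi(s))\subseteq[m,L]$ is required at every point $s$, with $m\ge0$. This is the shape constraint of [1, Ex. 2] when the Hessian of the regressor is parametrized as a matrix sum of squares. We impose it only at sampled points $z=s$. If $x\in\mathcal C^\gamma(s)$, then

$$
\Lambda(\Psi(s)^\top F(x)\Psi(s))\subseteq[e^{-\gamma}m,\ e^{\gamma}L].
$$

Thus $V_\gamma$ bounds the fraction of omitted SD constraints that fail by more than a factor $e^\gamma$. □

**Example 2 (Common Lyapunov function).** Let $z=A\in\mathbb R^{\ell\times\ell}$, $F(x)=P$, and $\mathcal C(A)=\{P\succ0:A^\top PA\preccurlyeq\beta^2P\}$. If $P$ is $\gamma$-close to $P'\in\mathcal C(A)$, then

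$$
A^\top PA\preccurlyeq e^\gamma A^\top P'A\preccurlyeq e^\gamma\beta^2P'\preccurlyeq(e^\gamma\beta)^2P.
$$

The tolerance therefore only changes the certified decay rate from $\beta$ to $e^\gamma\beta$. Poor conditioning cannot be excluded here. If $Ae_k=2e_{k+1}$ for $k<\ell$, $Ae_\ell=0$ and $\beta\le1$, then every feasible $P$ has condition number at least $4^{\ell-1}$. □

**Example 3 (State feedback).** Let $z=(A,B)$ be a plant with $n_x$ states and $n_u$ inputs, and let

$$
F(x)=\begin{bmatrix}Q&Y^\top\\Y&Z\end{bmatrix}\succ0,\qquad \mathcal C(z)=\{x:\ [A\ \ B]\,F(x)\,[A\ \ B]^\top\preccurlyeq\beta^2Q\}.
$$

Since $Z\succcurlyeq YQ^{-1}Y^\top$, the argument above shows that $x\in\mathcal C^\gamma(z)$ implies

$$
(A+BYQ^{-1})\,Q\,(A+BYQ^{-1})^\top\preccurlyeq(e^\gamma\beta)^2Q.
$$

Here $\ell=n_x+n_u$, although the gain $YQ^{-1}$ alone has $n_xn_u$ entries. □

**Example 4 (Quadratic functions and elasticity).** With $F(x)=X$ and $z=(u,y)$, the losses $(u^\top Xu-y)^2$ and $\|Xu-y\|^2$ describe the fitting of a quadratic form and of an elasticity matrix, as in [1, Exs. 1 and 3]. In the first case, (2) changes each prediction by a factor of at most $e^\gamma$. Such problems are treated in §IV. □

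## III. Finite-sample guarantees for SD programs

We work under the following conditions. As is customary, all sets and maps are assumed measurable.

**Standing Assumption 1.** The samples are independent and identically distributed. A fixed solver, given only the samples indexed by $S\subseteq[N]$, returns a minimizer $x_S$ of $J$ over $\mathcal X\cap\bigcap_{i\in S}\mathcal C(z^{(i)})$ whenever one exists. □

We call the dataset *solvable* if $x_S$ exists for every $S$, and we then write $x_N^\star:=x_{[N]}$. When $J=0$, solvability just means that (1) is feasible.

For $\gamma\in(0,1]$, set

$$
d=\ell+1,\quad \eta=\frac{\gamma}{24},\quad K=\Big\lceil\frac{3d\ln(8d)}{\eta^2}\Big\rceil,\quad q=\frac1{2K},\quad \lambda=\ln\frac1q,\quad t=\Big\lfloor\frac N{2\lambda}\Big\rfloor .
$$

Note that $\lambda\ge9$. For $p\in[0,1]^N$, let $\mu_p$ be the law of the random set that contains each $i$ independently with probability $p_i$. Let $\Delta$ be the probability simplex in $\mathbb R^K$. A *trial* consists of three steps.

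1. Draw $R\subseteq[N]$ uniformly with $|R|=t$. Put $p_i=1/2$ for $i\notin R$. For $i\in R$, choose $p_i\in\{q,1-q\}$ by independent fair coins.
2. Draw $S_1,\dots,S_K$ independently from $\mu_p$, and put $x(\alpha)=\sum_j\alpha_jx_{S_j}$ for $\alpha\in\Delta$.
3. For $i\in R$, let $W_i$ be the closure of $\{\alpha\in\Delta:x(\alpha)\in\mathcal C^{\gamma/2}(z^{(i)})\}$. *Accept* if $\bigcap_{i\in\mathcal I}W_i\neq\emptyset$ for some $\mathcal I\subseteq R$ with $|R\setminus\mathcal I|\le K$. In that case, take the first such $\mathcal I$ in a fixed order and output $x(\hat\alpha)$, where $\hat\alpha$ is the point of least Euclidean norm in the intersection.

Independent trials are run on the same dataset until one is accepted. We denote its output by $\hat x_N$.

**Theorem 1.** *There is a universal constant $c$ with the following property. Let $\gamma\in(0,1]$, $\varepsilon,\delta\in(0,1)$, $\kappa=\ln(2\ell/(\gamma\varepsilon))$, and*

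$$
N\ \ge\ \frac{c\,\kappa}{\varepsilon}\Big(\frac{\ell\,\kappa^2}{\gamma^2}+\ln\frac1\delta\Big).\tag{3}
$$

*On every solvable dataset the procedure stops almost surely, with $\hat x_N\in\mathcal X$ and $J(\hat x_N)\le J(x_N^\star)$. Moreover, over the data and the trials,*

$$
\Pr\{\text{the dataset is solvable and }V_\gamma(\hat x_N)>\varepsilon\}\le\delta.\qquad\square
$$

The main task is to bound the probability of acceptance from below. We do this in three lemmas, for a fixed solvable dataset.

Put $G(x)=\mathrm{diag}(F(x),1)\in\mathbb S^d$. The matrices $G(x_S)$ may have unrelated scales, so we first normalize them as in [13], [14].

**Lemma 1.** *There are $Y\succ0$ and $w_S>0$ such that the matrices $X(S):=w_SY^{1/2}G(x_S)Y^{1/2}$ satisfy*

$$
\operatorname{tr}X(S)=d\ \text{ for all }S,\qquad 2^{-N}\sum_{S\subseteq[N]}X(S)=I.\qquad\square
$$

*Proof.* For $Y\succ0$, consider $d\,2^{-N}\sum_S\ln\operatorname{tr}(YG(x_S))-\ln\det Y$. This function is invariant under scaling of $Y$. On $\{\operatorname{tr}Y=1\}$ its first term is bounded, because every $G(x_S)$ is positive definite, and its second term tends to $+\infty$ at the boundary. Hence it has a minimizer. There the gradient vanishes:

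$$
2^{-N}\sum_S\frac{d\,G(x_S)}{\operatorname{tr}(YG(x_S))}=Y^{-1}.
$$

Take $w_S=d/\operatorname{tr}(YG(x_S))$. ∎

Any nonzero combination $\sum_Sc_SX(S)$ with $c_S\ge0$ equals $\bar c\,Y^{1/2}G(\bar x)Y^{1/2}$, where $\bar c=\sum_Sc_Sw_S$ and $\bar x=\sum_Sc_Sw_Sx_S/\bar c$. We call $\bar x$ the *point* of the combination. For two such combinations $M$ and $M'$,

$$
e^{-b}M\preccurlyeq M'\preccurlyeq e^bM\quad\Longrightarrow\quad\text{their points are }2b\text{-close}.\tag{4}
$$

Indeed, after removing the congruence by $Y^{1/2}$, the last diagonal entry shows that the two values of $\bar c$ agree within a factor $e^b$. The remaining block then gives (2) with tolerance $2b$.

For $p\in[0,1]^N$, write $\mathbb E_p$ for expectation over $S\sim\mu_p$, and define

$$
M(p)=\mathbb E_pX(S),\qquad \Phi(p)=d\ln d-\ln\det M(p),\qquad X_p(S)=M(p)^{-1/2}X(S)M(p)^{-1/2}.
$$

Call the index $i$ *free* if $p_i=1/2$. Let $\xi_i=1$ if $i\in S$ and $\xi_i=-1$ otherwise. For a free $i$, set $D_i(p)=\mathbb E_p[\xi_iX_p(S)]$. Since $M$ is affine in $p_i$, changing $p_i$ from $1/2$ to $(1+\theta)/2$, with $|\theta|\le1$, turns $M(p)$ into

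$$
M(p)^{1/2}\big(I+\theta D_i(p)\big)M(p)^{1/2}.\tag{5}
$$

Taking $\theta=\pm1$ shows that the operator norm satisfies $\|D_i(p)\|\le1$.

The next lemma shows that $\Phi$ controls the total influence of the free samples. Its first inequality is a form of the random access code bound [15].

**Lemma 2.** *Let $u(S)=\operatorname{tr}X_p(S)/d$. Then*

$$
\sum_{i\ \mathrm{free}}\|D_i(p)\|_F^2\le2\Phi(p),\qquad \mathbb E_p[u\ln u]\le\Phi(p)/d.\qquad\square
$$

*Proof.* From $X(S)\preccurlyeq dI$ we get $X_p(S)\preccurlyeq dM(p)^{-1}$. The logarithm is operator monotone and $\mathbb E_pX_p=I$, so

$$
\mathbb E_p\operatorname{tr}(X_p\ln X_p)\le\mathbb E_p\operatorname{tr}\big(X_p\ln(dM(p)^{-1})\big)=\Phi(p).\tag{6}
$$

Jensen's inequality over the eigenvalues gives $\operatorname{tr}(X_p\ln X_p)\ge d\,u\ln u$. This proves the second claim.

For the first, let $H=\sum_{i\ \mathrm{free}}(\xi_iD_i-D_i^2/2)$. A consequence of Lieb's theorem [16, Cor. 3.3] states that $\mathbb E\operatorname{tr}e^{A+Z}\le\operatorname{tr}\exp(A+\ln\mathbb Ee^{Z})$ for a fixed symmetric $A$ and a random symmetric $Z$. Applying it to each sign $\xi_i$ in turn, and using $\ln\cosh D_i\preccurlyeq D_i^2/2$, gives $\mathbb E_p\operatorname{tr}e^H\le d$. Klein's inequality reads

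$$
\operatorname{tr}(X_pH)\le\operatorname{tr}(X_p\ln X_p)-\operatorname{tr}X_p+\operatorname{tr}e^H .
$$

The left side has expectation $\frac12\sum_{i\ \mathrm{free}}\|D_i\|_F^2$. By (6), the right side has expectation at most $\Phi(p)-d+d$. ∎

We can now explain the choice of $q$. Holding out sample $i$ by setting $p_i=0$ could make $M(p)$ arbitrarily close to singular, and Lemma 2 would become useless. With $p_i=q$, the resulting increase of $\Phi$ is only logarithmic in $1/q$. Yet the sample is still absent from all $K$ subprograms with probability at least $1/2$.

**Lemma 3.** *If $t\ge1$, then on every solvable dataset a trial is accepted with probability at least $\frac14d^{-48K}$.* □

*Proof.* **Step 1: the determinant.** Generate $p$ sequentially. Start from $p^0=(1/2,\dots,1/2)$, for which $\Phi(p^0)=d\ln d$. Obtain $p^{s+1}$ from $p^s$ by choosing a uniform free index $i_{s+1}$ and setting that coordinate to $q$ or $1-q$ by a fair coin. Then $p=p^t$ and $R=\{i_1,\dots,i_t\}$. At least $N/2$ indices are free at every stage, so Lemma 2 gives

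$$
\mathbb E\big[\|D_{i_{s+1}}(p^s)\|_F^2\ \big|\ p^s\big]\le4\Phi(p^s)/N.\tag{7}
$$

Put $\theta=1-2q$ and $D=D_{i_{s+1}}(p^s)$. By (5), the increase of $\Phi$, averaged over the coin, is

$$
-\tfrac12\ln\det(I-\theta^2D^2)\ \le\ \tfrac12\ln\Big(\frac1{1-\theta^2}\Big)\|D\|_F^2\ \le\ \frac\lambda2\|D\|_F^2 .
$$

Here we used the convexity of $v\mapsto-\ln(1-\theta^2v)$ on $[0,1]$, and $1-\theta^2=4q(1-q)\ge q$. Since $2\lambda/N\le1/t$, (7) yields $\mathbb E\Phi(p^{s+1})\le(1+1/t)\,\mathbb E\Phi(p^s)$. Therefore

$$
\mathbb E\Phi(p^s)\le e\,d\ln d\qquad(0\le s\le t).\tag{8}
$$

**Step 2: most indices in $R$ are stable.** For $i\in R$, let $p^{\circ i}$ be $p$ with its $i$-th coordinate reset to $1/2$. Call $i$ *stable* if $\|D_i(p^{\circ i})\|\le\eta$.

For $i=i_t$ we have $p^{\circ i}=p^{t-1}$. By (7), (8) and Markov's inequality, $i_t$ is unstable with probability at most $4ed\ln d/(N\eta^2)$. The $t$ pairs of indices and coins are exchangeable, so the same holds for each $i_s$. The expected number of unstable indices is thus at most

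$$
\frac{4te\,d\ln d}{N\eta^2}\le\frac{2e\,d\ln d}{\lambda\eta^2}\le\frac K4 .
$$

Since $\Phi\ge0$, two more applications of Markov's inequality show that, with probability at least $1/2$,

$$
\Phi(p)\le4e\,d\ln d\quad\text{and at most }K\text{ indices of }R\text{ are unstable}.\tag{9}
$$

Fix $R$ and $p$ satisfying (9).

**Step 3: $K$ subprograms can reproduce $M(p)$.** Let $\pi(S)=u(S)\mu_p(S)$, which is a probability distribution. Define

$$
\hat M=\frac1K\sum_{j=1}^K\frac{X(S_j)}{u(S_j)} .
$$

Suppose for the moment that the $S_j$ are drawn independently from $\pi$. The matrices $X_p(S_j)/u(S_j)$ are then positive definite, with mean $I$ and norm at most $d$. By the matrix Chernoff inequality [16, Thm. 1.1], the relation

$$
(1-\eta)M(p)\preccurlyeq\hat M\preccurlyeq(1+\eta)M(p)\tag{10}
$$

fails with probability at most $2d\,e^{-\eta^2K/(3d)}\le1/4$.

Next, Lemma 2, (9) and $u\ln u\ge-1/e$ give

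$$
\mathbb E_\pi\max\{\ln u,0\}\le\mathbb E_p[u\ln u]+1/e\le12\ln d .
$$

By Markov's inequality, $\prod_ju(S_j)\le d^{48K}$ with probability at least $3/4$. Hence this bound and (10) hold together with $\pi^K$-probability at least $1/2$. The product $\prod_ju(S_j)$ is the density of $\pi^K$ with respect to $\mu_p^K$. Under $\mu_p^K$, which is the law used in the trial, (10) therefore holds with probability at least $\frac12d^{-48K}$.

**Step 4: (9) and (10) imply acceptance.** The point of $\hat M$ is $x(\alpha)$ for some $\alpha\in\Delta$. Let $i\in R$ be stable, and let $M_i$ be $M(p)$ with $p_i$ replaced by $1$. Only sets $S\ni i$ contribute to $M_i$, so its point lies in $\mathcal C(z^{(i)})$ by convexity.

By (5), both $M(p)$ and $M_i$ lie between $(1-\eta)M(p^{\circ i})$ and $(1+\eta)M(p^{\circ i})$. Together with (10) and $1-\eta\ge e^{-2\eta}$, this gives

$$
e^{-6\eta}\hat M\preccurlyeq M_i\preccurlyeq e^{6\eta}\hat M .
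$$

By (4), the two points are $12\eta$-close, and $12\eta=\gamma/2$. Thus $\alpha\in W_i$ for every stable $i$, and the trial is accepted. ∎

The weights $\alpha$ just constructed depend on all the samples, including those held out. The third step of the trial replaces them by weights that only a few samples determine, which makes the following argument possible.

*Proof of Theorem 1.* Termination follows from Lemma 3. The output is a convex combination of points $x_S\in\mathcal X$ with $J(x_S)\le J(x_N^\star)$, which gives the first claim.

We now analyze a single trial on random data. Each $W_i$ is compact and convex. Moreover,

$$
\alpha\in W_i\quad\Longrightarrow\quad x(\alpha)\in\mathcal C^\gamma(z^{(i)}).\tag{11}
$$

Indeed, $F(x(\alpha))$ is positive definite and continuous in $\alpha$. So $x(\alpha')$ is $\gamma/2$-close to $x(\alpha)$ for all $\alpha'$ near $\alpha$, and tolerances in (2) add.

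For $\mathcal B\subseteq R$, let $x^{\mathcal B}=x(\alpha^{\mathcal B})$, where $\alpha^{\mathcal B}$ is the point of least norm in $\Delta\cap\bigcap_{i\in\mathcal B}W_i$, whenever this is defined. We claim that the output of an accepted trial equals $x^{\mathcal B}$ for some $|\mathcal B|\le K$. The convex sets $W_i$, $i\in\mathcal I$, and $\{\alpha\in\Delta:\|\alpha\|<\|\hat\alpha\|\}$ have empty intersection. By Helly's theorem in dimension $K-1$, at most $K$ of them already do, and the last set must be among these. Let $\mathcal B$ index the others. Uniqueness of the least-norm point gives $\alpha^{\mathcal B}=\hat\alpha$.

Let $\mathcal H=R\setminus\bigcup_jS_j$ be the held-out set. Given $R$, its elements belong to $\mathcal H$ independently, each with probability at least $\fr12(1-q)^K\ge\frac14$. Chernoff's bound gives $\Pr\{|\mathcal H|<t/8\}\le e^{-t/32}$.

We have $K=O(\ell\kappa/\gamma^2)$ and $\lambda=O(\kappa)$. For $c$ large enough, (3) therefore implies

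$$
t\ge\frac{256}\varepsilon\Big(K\ln\frac{256\,d^{48}}{\varepsilon}+\ln\frac8\delta\Big),\tag{12}
$$

and in particular $K\le\varepsilon t/32$.

Fix the random choices of the trial, which are independent of the data, and suppose that $|\mathcal H|\ge t/8$. Fix also $\mathcal B$ with $|\mathcal B|\le K$. The point $x^{\mathcal B}$ depends only on the samples indexed by $\mathcal B\cup\bigcup_jS_j$. It is thus independent of the samples indexed by $\mathcal H\setminus\mathcal B$, of which there are at least $t/16$.

If $V_\gamma(x^{\mathcal B})>\varepsilon$, the number of those samples with $x^{\mathcal B}\notin\mathcal C^\gamma(z^{(i)})$ is conditionally binomial with mean at least $\varepsilon t/16$. It is at most $K$ with probability at most $e^{-\varepsilon t/128}$. On the other hand, (11) shows that it is at most $K$ whenever $x^{\mathcal B}$ is the output.

There are at most $(et/K)^K\le(256/\varepsilon)^Ke^{\varepsilon t/256}$ choices of $\mathcal B$. Consequently,

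$$
\Pr\{\text{the trial is accepted and its output has }V_\gamma>\varepsilon\}\le2(256/\varepsilon)^Ke^{-\varepsilon t/256}.
$$

Finally, on each solvable dataset, $\hat x_N$ is distributed as the output of one trial conditioned on acceptance. By Lemma 3, this conditioning multiplies probabilities by at most $4d^{48K}$. The probability in the theorem is thus at most $8(256\,d^{48}/\varepsilon)^Ke^{-\varepsilon t/256}$, which is at most $\delta$ by (12). ∎

In Example 1, Theorem 1 says that imposing $\tilde O(\ell/(\gamma^2\varepsilon))$ SD constraints certifies a fraction $1-\varepsilon$ of all of them, up to a factor $e^\gamma$. In Example 3, suppose that the program built on $\tilde O((n_x+n_u)/(\gamma^2\varepsilon))$ sampled plants is feasible. We then obtain a gain and a Lyapunov matrix that certify the rate $e^\gamma\beta$ for a fraction $1-\varepsilon$ of all plants. No prior bound on the plants, the gain or the Lyapunov matrix is used.

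## IV. Least squares and other convex losses

We return to Example 4, where noise may prevent any decision from fitting all the data. Let $f(\cdot;z):\mathcal X\to[0,\infty)$ be convex. The SD least squares problem of [1] corresponds to $z=(a,y)$ and $f(x;z)=(a^\top x-y)^2+\rho\|x\|^2$.

No distribution-free guarantee is possible for unbounded losses, so we truncate at $1$; other levels follow by scaling. Define

$$
f_\gamma(x;z)=\min\Big\{1,\ \inf\{f(x';z):x'\in\mathcal X\text{ is }\gamma\text{-close to }x\}\Big\}.
$$

**Theorem 2.** *There is a universal constant $c'$ with the following property. With $\gamma,\varepsilon,\delta,\kappa$ as in Theorem 1, let*

$$
N\ge c'\Big(\frac{\ell\,\kappa^4}{\gamma^2\varepsilon^3}+\frac{\ln(1/\delta)}{\varepsilon^2}\Big).
$$

*Then there is a randomized rule that, for every $\mathbb P$, returns $\hat x\in\mathcal X$ such that, with probability at least $1-\delta$,*

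$$
\mathbb E_zf_\gamma(\hat x;z)\le\inf_{x\in\mathcal X}\mathbb E_z\min\{1,f(x;z)\}+\varepsilon.\qquad\square
$$

*Proof.* We use a compression argument in the spirit of [18]. Put $\varepsilon_0=\varepsilon/6$ and $\mathcal L=\{\varepsilon_0,2\varepsilon_0,\dots,\lceil1/\varepsilon_0\rceil\varepsilon_0,\infty\}$. For $h\in\mathcal L$, let $\mathcal C(z,h)=\{x\in\mathcal X:f(x;z)\le h\}$. Let $N_0=O(\ell\kappa^3/(\gamma^2\varepsilon))$ be the sample size of Theorem 1 for the parameters $(\gamma,\varepsilon_0,1/2)$.

Draw $k=\lceil\log_2(3/\delta)\rceil$ independent seeds, each supplying all the random choices for one run of the procedure of §III. For every seed and every tuple in $([N]\times\mathcal L)^{N_0}$, run the procedure with $J=0$ on the corresponding constraints $\mathcal C(z^{(i)},h)$, provided they are feasible. Among the outputs, return one that minimizes the empirical mean of $f_\gamma$.

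Fix $x^\circ$ within $\varepsilon_0$ of the infimum in the statement. Let $h_i$ be the least element of $\mathcal L$ with $h_i\ge f(x^\circ;z^{(i)})$. All the sets $\mathcal C(z^{(i)},h_i)$ contain $x^\circ$. Apply Theorem 1 to the uniform distribution on these $N$ constraints. With probability at least $1/2$, a given seed yields, for some tuple, an output that lies in $\mathcal C^\gamma(z^{(i)},h_i)$ for at least $(1-\varepsilon_0)N$ indices. Hence, with probability at least $1-\delta/3$,

$$
\frac1N\sum_if_\gamma(\hat x;z^{(i)})\le\frac1N\sum_i\min\{1,f(x^\circ;z^{(i)})\}+2\varepsilon_0 .
$$

By Hoeffding's inequality, the mean on the right exceeds its expectation by more than $\varepsilon_0$ with probability at most $e^{-N\varepsilon_0^2}$.

For a fixed seed and tuple, the output is independent of all but $N_0\le\varepsilon_0N$ samples. Apply Hoeffding's inequality to the remaining ones. The expectation of $f_\gamma$ at this output exceeds its empirical mean by more than $2\varepsilon_0$ with probability at most $e^{-N\varepsilon_0^2}$.

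The errors add up to $6\varepsilon_0=\varepsilon$. The total failure probability is at most

$$
\delta/3+\big(1+k(N|\mathcal L|)^{N_0}\big)e^{-N\varepsilon_0^2},
$$

which is at most $\delta$ for $c'$ large enough, since $\ln(N_0/\varepsilon)=O(\kappa)$. ∎

## V. Lower bounds

We finally show that the sample size in Theorem 1 cannot be substantially reduced, and that simply solving (1) is not enough.

**Theorem 3.** *Let $\ell\ge2$, $0<\gamma\le1/4$ and $0<\varepsilon\le1/8$.*

*(i) Put $h=\lfloor\ell/2\rfloor$ and $r=\min\{h,\lfloor1/(9\gamma^2)\rfloor\}$, and let $N\le hr/(16\varepsilon)$. For every randomized rule returning $\hat X\succ0$, there is a distribution of linear constraints with a common positive definite solution for which $\Pr\{V_\gamma(\hat X)>\varepsilon\}\ge1/7$.*

*(ii) Let $\ell\ge4$ be even and $N\le\ell(\ell-2)/(1536\varepsilon)$. There is an instance of (1) with $\Lambda(F(x))\subseteq[1,3]$ on $\mathcal X$, whose minimizer always exists and is unique, for which $\Pr\{V_\gamma(x_N^\star)>\varepsilon\}\ge1/2$.* □

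*Proof.* (i) We use the standard device of hiding signs in rare samples [19]. Take $F(x)=X$, $J=0$ and $a=r^{-1/2}\ge3\gamma$. For $j\in[h]$, $k\in[r]$ and $\sigma=\pm1$, put $v_\sigma=e_j+\sigma e_{h+k}$ and

$$
\mathcal C(j,k,\sigma)=\{X\succ0:\ v_\sigma^\top Xv_\sigma\ge e^{a}\,v_{-\sigma}^\top Xv_{-\sigma}\}.
$$

Since $a>2\gamma$, every $X\in\mathcal C^\gamma(j,k,\sigma)$ has $v_\sigma^\top Xv_\sigma>v_{-\sigma}^\top Xv_{-\sigma}$, that is, $\sigma X_{j,h+k}>0$.

Given $s\in\{\pm1\}^{h\times r}$, list the $h$ rows of $as$, then the $r$ coordinate vectors of $\mathbb R^r$, then $\ell-h-r$ zero vectors. Let $X_s$ be $I$ plus the Gram matrix of this list. Then $v_\sigma^\top X_sv_\sigma=4+2a\sigma s_{jk}$. Since $(2+a)/(2-a)\ge e^a$, the matrix $X_s$ lies in every $\mathcal C(j,k,s_{jk})$.

Let a sample be $\mathcal C(j,k,s_{jk})$ for a uniform pair $(j,k)$ with probability $8\varepsilon$, and the vacuous constraint otherwise. Each pair is unseen with probability at least $1-8\varepsilon N/(hr)\ge1/2$. For uniform $s$, the rule misses an unseen sign with probability at least $1/2$. Thus $\mathbb EV_\gamma(\hat X)\ge2\varepsilon$, and the same holds for some fixed $s$. As $V_\gamma\le8\varepsilon$, the claim follows.

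(ii) We adapt a construction of Feldman [20]. Fix traceless symmetric orthogonal matrices $U$ and $U_0$. On $SO(\ell)$, the function $O\mapsto\operatorname{tr}(UOU_0O^\top)$ has Haar mean zero and is $2\sqrt\ell$-Lipschitz in the Frobenius norm. An $L_0$-Lipschitz function on $SO(\ell)$ exceeds its mean by $v$ with probability at most $e^{-(\ell-2)v^2/(24L_0^2)}$ [21, Thm. 5.17]. A greedy selection therefore gives a finite family $\mathcal U$ of at least $e^{\ell(\ell-2)/384}$ such matrices, with $\operatorname{tr}(UU')\le\ell/2$ for $U\ne U'$.

Let $\mathcal X$ be the probability simplex indexed by $\mathcal U\cup\{0\}$, and let $F(x)=2I+\sum_{U\in\mathcal U}x_UU$. Let $J$ be linear, with distinct values at the vertices and its largest value at vertex $0$. A sample imposes $x_U=0$ independently for each $U\in\mathcal U$, with probability $2\varepsilon$.

Each $U$ survives all $N$ samples with probability $(1-2\varepsilon)^N\ge e^{-4\varepsilon N}\ge1/|\mathcal U|$. With probability at least $1-1/e$ some $U$ survives, and $x_N^\star$ is then the vertex of a survivor $U$.

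Let $x'$ be $\gamma$-close to this vertex. Taking traces over the two eigenspaces of $U$ gives

$$
\operatorname{tr}(UF(x'))\ge(3e^{-\gamma}-e^{\gamma})\,\ell/2>\ell/2 .
$$

However, $x'_U=0$ implies $\operatorname{tr}(UF(x'))\le\ell/2$. Hence $V_\gamma(x_N^\star)=2\varepsilon$. ∎

For a matrix variable and fixed $\delta<1/7$, we can combine Theorem 1, Theorem 3(i) and the classical scenario bound [3]. In the range of Theorem 3, the number of samples needed for $V_\gamma\le\varepsilon$ is then, up to logarithmic factors,

$$
\frac1\varepsilon\min\Big\{\frac{\ell}{\gamma^2},\ \ell^2\Big\}.
$$

## VI. Conclusion

A fixed relative tolerance on the spectrum reduces the sample complexity of data-driven SD programs from quadratic to nearly linear in the matrix size. The reduction holds for every distribution and every family of convex constraints or losses, however poorly conditioned the solutions are. For constraints, the bound is optimal up to logarithms.

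Our estimate of the number of trials is $\exp(\tilde O(\ell/\gamma^2))$, and we have not optimized the constants. It remains open whether the same sample size can be attained in polynomial time, and whether the logarithmic factors can be removed.
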